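# Error-Correcting Tournaments with a Budget for Every Player

Claude

*Autonomous unpublished manuscript*

**Abstract.** An error-correcting tournament selects a nearly best player out of $n$ against an adversary who pays the skill difference for each wrong outcome. The guarantee lapses once her total payment reaches the number of rounds. We give the adversary a separate budget against every player, charge each wrong outcome to the player who should have won, and determine the optimal regret ratio up to a constant factor. For randomized tournaments with a prescribed number of rounds, with skills fixed before play and loss measured in expectation, the answer is $\Theta(\alpha(n)^2)$, where $\alpha$ is the inverse Ackermann function. This order is attained in $O(\log n)$ rounds, and no number of rounds improves it. Deterministic tournaments have ratio $\Omega(\log n)$.

## 1 Introduction

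Imagine a large tournament after which every player has a complaint. Each was robbed of some games, by a bad call here and a bribe there, although nobody was robbed of too many. Can the organizer still crown someone close to the best?

Beygelzimer, Langford, and Ravikumar [7] introduced error-correcting tournaments in order to withstand large error rates. Their adversary pays the difference in skills whenever she makes the better player lose. In $d=O(\log n)$ rounds, they find a player who trails the best by at most a constant times her total payment divided by $d$. The error rate is thus measured against the number of rounds. Out of $\Theta(n\log n)$ games, $O(\log n)$ badly wrong outcomes suffice to void the guarantee.

We ask whether the tolerated errors can grow with the number of *games*. Some limit per player is unavoidable, since an adversary who controls all $d$ games of the only skilled player can hide that player completely. We impose a limit per player and nothing else. A constant regret ratio then turns out to be impossible, but only barely.

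**Previous Approaches** Work on selection with lies [11] bounds the total number of wrong answers, so it shares the limitation above. Probabilistic models [2, 8, 10] allow errors everywhere, but rely on chance to keep them from piling up in the games that matter.

Ajtai et al. [4] and Acharya et al. [1] allow an arbitrary outcome when two skills differ by at most $\delta$, and require the correct outcome otherwise. They find a player within $2\delta$ of the best. Trevisan [13] studies this model in few rounds, with a player allowed many games per round. Such an adversary spends at most $\delta$ per game, and cannot save on some games in order to spend on others. Our lower bound shows that a budget which can be saved rules out any constant factor.

Limits on the corrupted comparisons of each item appear in Agarwal et al. [3], who recover the weights of a Bradley–Terry–Luce model from a given data set. Here the algorithm schedules the games and there is no statistical model.

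We use several known ideas. Exponential weights are standard in searching with lies [6]. The observation that a randomly paired best player either keeps winning or is surrounded by nearly best players underlies the modified knockout of [1]; see also [4]. We combine teams by a maximal lottery [9], along an Ackermann recursion of the kind familiar from data structures [5, 12].

**The Problem** There are $n\ge2$ players, and player $v$ has an unknown skill $s_v\in[0,1]$. An algorithm $B$ of *depth* $d$ has $d$ rounds. In each round it chooses disjoint pairs of players, using earlier outcomes and coin tosses. It then names a winner $w$ and suffers the *loss* $s^*-s_w$, where $s^*=\max_v s_v$.

The adversary knows $B$ and fixes the skills before play begins. She decides the outcomes of each round after seeing its pairings and all coins tossed so far. If $u$ beats $v$, the game *costs* $(s_v-s_u)_+$, where $x_+=\max\{x,0\}$. Let $c(v)$ be the total cost of the games lost by $v$. The adversary has *local budget* $b$ if, in every run, $c(v)\le b$ for every $v$. The algorithm does not know $b$.

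**Definition 1.** *The* local regret ratio *$\lambda(B)$ of an algorithm $B$ of depth $d$ is the least $\lambda$ such that*
$$\mathbf E[s^*-s_w]\le \lambda\cdot\frac bd$$
*for every $b\ge0$ and every adversary with local budget $b$. It is infinite if there is no such $\lambda$.*

The regret ratio of [7] is based on $\sum_v c(v)$, whereas ours is based on $\max_v c(v)$.

**Simple Strategies that Do Not Work** Two familiar formats fail for different reasons.

*Round robin* Give one player skill 0 and all others skill 1, and let the unskilled player win every game. Each victim is charged only 1. Choosing the player with the best record therefore has ratio at least $n-1$.

*A fixed bracket with repeated games* Let $n=2^g$ and repeat each pairing $k$ times, so that $d=gk$. Along one path to the root, the adversary places successive conquerors with skills $1,1-1/g,\dots,0$. Everyone else has skill 0. Each victim is charged at most $k/g$ and the loss is 1, so the ratio is at least $g^2$ for every $k$.

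**Summary of Results** Logarithms are base 2 unless written $\ln$. For positive integers $x$, define
$$F_0(x)=x+1,\qquad F_{i+1}(x)=F_i^{(x)}(x),$$
where $F_i^{(x)}$ is the $x$-fold iterate of $F_i$. Thus $F_1(x)=2x$ and $F_2(x)=x2^x$. Let
$$\alpha(n)=\min\{i\ge1: F_i(2)\ge n\}.$$
The values $F_i(x)$ are monotone in both $i$ and $x$, and $\alpha(n)\le\log n$.

- For every $d\ge10^4\log n$, there is a randomized algorithm of depth $d$ with local regret ratio $O(\alpha(n)^2)$ (Theorem 1).
- Every randomized algorithm, of any depth, has local regret ratio $\Omega(\alpha(n)^2)$ (Theorem 4).
- Every deterministic algorithm, of any depth, has local regret ratio $\Omega(\log n)$ (Theorem 3).

In particular, the expected loss can be kept below any fixed positive constant while the adversary spends on the order of $d/\alpha(n)^2$ against each of the $n$ players. The corresponding guarantee of [7] allows on the order of $d$ against all of them together.

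Because the budget is local, it can also absorb noise that affects every game. Section 4 gives a single tournament that handles random outcomes, arbitrary decisions in close games, and bribery at the same time.

## 2 Single Elimination

Single elimination is the building block of our construction. A *match of length $k$* consists of $k$ games between the same two players. The player with more wins takes the match, with ties broken arbitrarily. A *knockout* is a balanced single-elimination bracket of such matches.

**Lemma 1.** (Single Elimination) *Under local budget $b$, the winner of a match of length $k$ has skill at least that of the loser minus $2b/k$. A knockout on at most $2^g$ players takes at most $gk$ rounds, and its winner is within $2gb/k$ of its best entrant.*

**Proof:** If $u$ takes the match from $v$, then $v$ lost at least $k/2$ games, so $(s_v-s_u)k/2\le b$. Hence each stage of a knockout lowers the best remaining skill by at most $2b/k$. ∎

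**Corollary 1.** *A knockout on all players has local regret ratio at most $2\lceil\log n\rceil^2$.*

The number of stages enters twice: each stage loses some skill, and the stages must share the available rounds. Our construction brings the number of such stages down to $O(\alpha(n))$.

We also use the Hoeffding–Azuma inequalities. If $X_1,\dots,X_m\in[0,1]$ are revealed in order and $M=\sum_i(X_i-\mathbf E[X_i\mid\text{past}])$, then for all real $t$ and all $\epsilon>0$,
$$\mathbf E\,e^{tM}\le e^{t^2m/8},\qquad \Pr[M\ge\epsilon m]\le e^{-2\epsilon^2m}.\tag{1}$$

## 3 Multiple Elimination with Local Budgets

**Algorithm Description** The algorithm has three phases. The first produces groups of geometrically increasing sizes. Unless the best player is already in the lead, one of these groups is likely to contain many nearly best players. The second phase extracts such a player without knowing which group to look in. It exploits the fact that a large group can meet many opponents simultaneously, by sending different members against each. The third phase converts a constant probability of success into a bound on the expected loss.

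Let $d\ge10^4\log n$, and set
$$h=\alpha(n),\qquad T=\lfloor d/140\rfloor.$$
Add dummy players of skill 0 until there are $N=2^{L+1}-2\le2n$ players. The algorithm decides their games itself, always in favor of a real player if one is involved, so these games cost nothing. If a dummy is selected, any real player is named instead. Note that $T\ge32\log N$ and $T\ge h$.

*First phase.* Repeat the following for $T$ rounds. Sort the players by their number of defeats so far, fewest first. Cut the list into consecutive groups $G_1,\dots,G_L$ with $|G_j|=2^j$, and play a uniformly random perfect matching inside each group. At the end, call a player with the fewest defeats the *leader*.

*Second phase.* This phase consists of several *playoffs*, organized by the following trees. A node $(i,j)$ has *height* $i$ and *start* $j$, and covers the integers in $[j,F_i(j))$. If $i\ge1$, it has the $j$ children
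$$\bigl(i-1,\;F_{i-1}^{(t)}(j)\bigr),\qquad 0\le t<j,$$
whose intervals partition its own. A leaf $(0,j)$ covers only $j$.

Put $J=64^{h+1}$. Take the tree rooted at $(h,J)$ and delete all nodes with start greater than $L$. Since $F_h(J)>n\ge L$, the leaves are exactly the nodes $(0,j)$ with $J\le j\le L$. The tree is empty if $J>L$.

Give node $(i,j)$ the *size* $m=j^{6^{h-i}}$. Then $m\ge J\ge4096$, and:

- The node has at most $m$ children, each of size at least $m^6$.
- We have $2^j\ge m^6$, because $j/\log j\ge\sqrt j\ge6^{h+1}$.

A *playoff of length $k$* uses matches of length $k$ throughout. It picks a uniformly random round of the first phase and takes the groups $G_1,\dots,G_L$ of that round. Working upward, each node $(i,j)$ of size $m$ selects a *team* of $m$ distinct players from the groups it covers, in two steps.

1. *Choose a distribution $\mu$.* At a leaf, $\mu$ is uniform on $G_j$. At an internal node, let $X_1,X_2,\dots$ be the children's teams. For each pair of teams, play $m$ matches, each between independent uniform draws from the two teams. All these matches are simultaneous. Let $V(a,a')$ be the fraction that $X_a$ wins against $X_{a'}$, and put $V(a,a)=1/2$. Since $V(a,a')+V(a',a)=1$, the minimax theorem gives a distribution $\pi$ on the children with
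$$\sum_a\pi_aV(a,a')\ge\tfrac12\quad\text{for every }a'.\tag{2}$$
Let $\mu$ draw $a$ from $\pi$ and then a uniform member of $X_a$.
2. *Draft the team.* Draw $m$ batches of 1024 players, all independently from $\mu$. Run a knockout in each batch, in parallel. The $m$ winners form the team.

If some player is drawn twice within one step, the node plays no further games and takes any $m$ members of $G_j$ as its team. Nodes of equal height cover disjoint groups, so they work in parallel.

The playoff ends with a knockout. Its entrants are one uniform member of each existing group $G_j$ with $j<J$, and one uniform member of the root's team if the tree is nonempty.

The second phase runs $R=\lceil T/h\rceil$ playoffs in succession, with fresh coins. Playoff $r$ has length
$$k_r=\lceil T/(hr^2)\rceil,$$
and its winner is called $w_r$.

*Third phase.* Let $w_{R+1}$ be the winner of a knockout on all $N$ players with matches of length 1. This player is the initial champion. For $r=R,\dots,1$, the champion plays $w_r$ for the title in a match of length $k_r$. Finally, the champion plays the leader in a match of length $T$, whose winner is the output. A match of a player against itself is skipped.

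**Analysis** The guarantee is as follows.

**Theorem 1.** (Main Theorem) *There is an absolute constant $C$ such that, for all $n\ge2$ and $d\ge10^4\log n$, the algorithm above finishes within $d$ rounds and has local regret ratio at most $C\alpha(n)^2$.*

The proof rests on four lemmas. Throughout, fix an adversary with local budget $b$.

**Lemma 2.** (First Phase Defeats) *Every player other than the leader suffers at least $T/32$ defeats in the first phase.*

**Proof:** Give weight $2^{-\ell}$ to a player with $\ell$ defeats. Let $y_1\ge y_2\ge\cdots$ be the sorted weights, let $W$ be their sum, and let $U=W-y_1$. Since $U$ is the least total weight of any $N-1$ players, neither $W$ nor $U$ ever increases.

Consider one round, and let $Y$ be the total weight of $G_3,G_4,\dots$. Each of the $2^{j-1}$ losers in $G_j$ weighs at least as much as each of the $2^{j+1}$ members of $G_{j+1}$. So the losers outside $G_1$ have total weight at least $Y/4$. The groups $G_1$ and $G_2$ hold at most six players, which gives $W\le6y_1+Y$ and $U\le5y_2+Y$.

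If the first player loses the game in $G_1$, the losers weigh at least $y_1+Y/4\ge W/6$, and $W$ drops by at least $W/12$. Otherwise the losers weigh at least $y_2+Y/4\ge U/5$, and $U$ drops by at least $U/10$. In both cases $WU$ is multiplied by at most $11/12<2^{-1/8}$.

After $T$ rounds, therefore, $y_2^2\le WU\le N^22^{-T/8}\le2^{-T/16}$. ∎

Put $\theta_0=s^*-64b/T$. Call a round of the first phase *rich* if, in one of its groups, at least a $1/256$ fraction of the players have skill at least $\theta_0$.

**Lemma 3.** (Rich Rounds) *Except with probability $e^{-T/8192}$, either the leader has skill $s^*$ or at least $T/256$ rounds are rich.*

**Proof:** Fix a player $v^*$ of skill $s^*$. Let $q_t$ be the fraction of its group in round $t$ having skill at least $\theta_0$. Let $I_t$ indicate that its opponent in that round has skill at least $\theta_0$. The opponent is uniform among the other members of the group, so $\mathbf E[I_t\mid\text{past}]\le q_t$. By (1), except with probability $e^{-T/8192}$,
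$$\sum_tq_t\ge\sum_tI_t-T/128.$$

Suppose that this holds and that $v^*$ is not the leader. By Lemma 2, it suffers at least $T/32$ defeats. A defeat by a player of skill below $\theta_0$ costs more than $64b/T$, so there are at most $T/64$ of these. Hence $\sum_t I_t\ge T/64$ and $\sum_t q_t\ge T/128$. Rounds that are not rich contribute at most $T/256$ to the last sum, and each rich round contributes at most 1. ∎

Call a team *$\theta$-good* if at least $9/10$ of its members have skill at least $\theta$.

**Lemma 4.** (Teams) *Consider a node of size $m$ in a playoff of length $k$, and put $\gamma=2b/k$. For any $\theta$, each of the following holds with probability at least $1-1/m$, conditioned on the history before the node starts.*

*(a) If the node is a leaf and at least a $1/256$ fraction of its group has skill at least $\theta$, then its team is $(\theta-10\gamma)$-good.*

*(b) If the team of some child is $\theta$-good, then the node's team is $(\theta-11\gamma)$-good.*

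**Proof:** We first analyze the draft. No player has probability above $m^{-6}$ under $\mu$, so a repeated draw has probability at most $\binom{1024m}2m^{-6}\le2^{19}m^{-4}$.

Suppose that $\mu$ gives probability at least $1/256$ to players of skill at least $\theta'$. A batch misses all of them with probability at most $e^{-4}<0.02$. By (1), more than a tenth of the batches miss with probability at most $e^{-m/100}$. If neither failure occurs, Lemma 1 shows that the team is $(\theta'-10\gamma)$-good. For (a), take $\theta'=\theta$.

For (b), we also analyze Step 1. It makes at most $m^2$ draws from each of at most $m$ teams, so a repeated draw has probability at most $m\cdot(m^4/2)\cdot m^{-6}=1/(2m)$.

Let $X_g$ be a $\theta$-good team, and let $x_a$ be the fraction of $X_a$ with skill at least $\theta-\gamma$. By Lemma 1, a player $u\in X_a$ can take a match from $v\in X_g$ only if
$$s_u\ge\theta-\gamma\quad\text{or}\quad s_v<\theta.$$
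This event depends on the draws alone and has probability at most $x_a+0.1$. By (1) and a union bound, except with probability $me^{-m/50}$, we have $V(a,g)\le x_a+0.2$ for all $a\ne g$. The same inequality holds for $a=g$, since $x_g\ge0.9$.

Now (2) gives $\sum_a\pi_ax_a\ge0.3$, so the analysis of the draft applies with $\theta'=\theta-\gamma$. In either case the total failure probability is at most
$$\frac1{2m}+me^{-m/50}+2^{19}m^{-4}+e^{-m/100}\le\frac1m,$$
because $m\ge4096$. ∎

**Lemma 5.** (Playoffs) *A playoff of length $k$ takes at most $33hk$ rounds. Conditioned on any earlier history with at least $T/256$ rich rounds, its winner has skill at least $\theta_0-66hb/k$ with probability at least $2^{-16}$.*

**Proof:** The leaves use 10 stages of matches, and each of the $h$ heights above them uses 11. The closing knockout has at most $J$ entrants and uses at most $6h+6$ stages. The total is at most $17h+16\le33h$.

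With probability at least $1/256$ the chosen round is rich. Let $G_j$ be a group witnessing this. If $j<J$, the entrant drawn from $G_j$ has skill at least $\theta_0$ with probability at least $1/256$.

If $j\ge J$, apply Lemma 4 along the path from the leaf $(0,j)$ to the root. Read from the root, the sizes on this path are at least $J,J^6,J^{36},\dots$, so the failure probabilities sum to less than $1/2$. With probability at least $0.45$, the entrant drawn from the root's team therefore has skill at least $\theta_0-(10+11h)\gamma$, where $\gamma=2b/k$.

In both cases the closing knockout loses at most another $(6h+6)\gamma$. The total drop is at most $33h\gamma=66hb/k$. ∎

**Proof of Theorem 1:** Since $T\ge h$, we have $\sum_{r\le R}k_r\le2T/h+R\le4T/h$. The first phase takes $T$ rounds and the second at most $132T$. The knockout of the third phase has at most $L+1\le T/2$ stages, so that phase takes at most $6T$ rounds. The total is at most $139T\le d$.

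Say that playoff $r$ *succeeds* if $s_{w_r}\ge\theta_0-66hb/k_r$. Let $\tau$ be the first playoff to succeed, with $\tau=R+1$ if none does. We claim that
$$s^*-s_{w_\tau}\le(64+66h^2\tau^2)\,\frac bT.$$
For $\tau\le R$ this follows from the definition of $k_\tau$. For $\tau=R+1$, Lemma 1 bounds the left side by $2(L+1)b\le Tb\le h^2R^2b/T$.

The title matches from the entry of $w_\tau$ onward lose at most
$$\sum_{r\le\min\{\tau,R\}}\frac{2b}{k_r}+\frac{2b}T\le(2h\tau^3+2)\,\frac bT.$$
So in every run the loss is at most $134h^2\tau^3b/T$.

Now condition on the first phase. If the leader has skill $s^*$, the final match makes the loss at most $2b/T$. If at least $T/256$ rounds are rich, Lemma 5 gives $\Pr[\tau\ge r]\le(1-2^{-16})^{r-1}$. By Lemma 3, the remaining case has probability at most $e^{-T/8192}$, and there we use $\tau\le T+1$. Altogether,
$$\mathbf E[s^*-s_w]\le\frac{2b}T+\frac{134h^2b}T\Bigl(\sum_{r\ge1}r^3(1-2^{-16})^{r-1}+(T+1)^3e^{-T/8192}\Bigr).$$
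The expression in parentheses is bounded by an absolute constant, and $T\ge d/280$. ∎

We have not optimized the constants, which are far too large for practical use.

## 4 Application to Random Outcomes

Random outcomes, biased referees, and bribery all motivate [7]. A bound on the total cost does not accommodate the first two, since they may touch every game. Local budgets accommodate all three.

Fix $\kappa\in(0,1/2]$ and $\delta,f\ge0$. The skills are again fixed in advance. After seeing the pairings of a round, the adversary sets the winning probabilities of its games, and the outcomes are then drawn accordingly. A game with skill difference $g$ falls into one of three classes:

1. It is *close* if $g\le\delta$. Close games are unrestricted.
2. It is *fair* if $g>\delta$ and the better player wins with probability at least $1/2+\kappa g$.
3. It is *rigged* otherwise. Each player may be the better side in at most $f$ rigged games.

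With $f=0$ and suitable $\kappa$ and $\delta$, this includes independent errors of any fixed probability below $1/2$ [8], Gaussian performances of fixed variance [10], and imprecise comparisons [4].

**Theorem 2.** *For all $n\ge2$ and $d\ge1$, there is an algorithm of depth $d$, independent of $\kappa$, $\delta$, and $f$, whose expected loss in this model is*
$$O\!\left(\alpha(n)^2\left(\delta+\frac f{\kappa d}+\frac1\kappa\sqrt{\frac{\log(nd)}d}\right)\right).$$

**Proof:** Let $D=\lceil10^4\log(nd)\rceil$. If $d<D$, the bound is trivial. Otherwise run the algorithm of Theorem 1 with depth $D$, replacing each game by a match of length $k=\lfloor d/D\rfloor\ge d/(2D)$.

Fix a player $v$. Suppose that in simulated round $t$ it meets a real player who is weaker by $g>\delta$. Let $f_t$ be the number of rigged games in this match, and let $M_t$ be the sum of $v$'s winning probabilities minus its number of wins. In all other simulated rounds, put $f_t=M_t=0$. If $v$ loses such a match, then
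$$k/2\ge(k-f_t)(1/2+\kappa g)-M_t\ge k/2+\kappa gk-f_t-M_t,$$
so $g\le(f_t+M_t)/(\kappa k)$. In the simulated tournament, therefore,
$$c(v)\le\delta D+\frac{f+\sum_t(M_t)_+}{\kappa k}.$$

By (1), $\mathbf E[e^{(M_t)_+/\sqrt k}\mid\text{past}]\le1+e^{1/8}<e$. Markov's inequality then gives
$$\Pr\Bigl[\sum_t(M_t)_+>2D\sqrt k\Bigr]\le e^{-D}\le\frac1{nd}.$$
So, except with probability $1/d$, every player has
$$c(v)\le b:=\delta D+\frac f{\kappa k}+\frac{2D}{\kappa\sqrt k}.$$

Consider the adversary who simulates these matches, but switches to correct outcomes just before any $c(v)$ would exceed $b$. She has local budget $b$, and Theorem 1 applies after conditioning on her coins. She departs from the simulation with probability at most $1/d$. Hence the expected loss is at most $C\alpha(n)^2b/D+1/d$, which has the stated form. ∎

## 5 Lower Bound

In both lower bounds, the adversary assigns a positive number $Z_v$ to each player and makes skill an affine function of $-\log Z_v$. The first bound shows that randomization is necessary.

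**Theorem 3.** *Every deterministic algorithm $B$ on $n>4$ players has $\lambda(B)\ge\frac12\ln(n/4)$.*

**Proof:** Fix any run of $B$, with winner $w$, and let $x(u,v)$ be the number of times $u$ beats $v$. Consider the system
$$Z_v=\mathbf 1[v=w]+\frac1n+\frac1{2d}\sum_ux(u,v)Z_u.$$
Since $\sum_vx(u,v)\le d$, the linear part has $\ell_1$ operator norm at most $1/2$. Iterating from zero therefore converges to a solution with $Z_v\ge1/n$ and $\sum_vZ_v\le4$.

Set $s_v=\ln(4/Z_v)/\ln(4n)\in[0,1]$. As $B$ is deterministic, the adversary can fix these skills in advance and then reproduce the run. Using $(\ln x)_+\le x$, we get
$$c(v)\le\frac1{\ln(4n)}\sum_ux(u,v)\frac{Z_u}{Z_v}\le\frac{2d}{\ln(4n)}.$$
On the other hand, $Z_w\ge1$ and $\min_vZ_v\le4/n$, so the loss is at least $\ln(n/4)/\ln(4n)$. ∎

The next bound matches Theorem 1. The adversary hides the best player in a tree of height about $\alpha(n)$. Each subtree has so many children that the players to its left can examine only a tiny fraction of them closely. This yields one factor of $\alpha(n)$. The second factor comes from releasing information in about $\alpha(n)/2$ installments, arranged so that each player's charges over all installments sum to a constant times the most it can be charged in one.

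**Theorem 4.** *If $\alpha(n)\ge7$, then every randomized algorithm $B$ on $n$ players, of any depth $d$, has*
$$\lambda(B)\ge\frac{(\alpha(n)-4)^2}{500}.$$

**Proof:** We describe randomized adversaries that respect their budgets in every run. Averaging then fixes their random choices.

*Small depth.* Suppose $d<\log n$. Give skill 1 to a uniformly random player $v^*$ and skill 0 to the rest. Consider the rule under which an undefeated player beats a defeated one, and all other games go to the lower index. This rule ignores $v^*$ and leaves at least $n/2^d>1$ players undefeated. With probability at least $1/n$, then, $v^*$ is undefeated and is not selected. An adversary who follows the rule until it would defeat $v^*$, and is truthful from then on, causes positive expected loss with budget 0. So $\lambda(B)=\infty$, and we may assume $d\ge\log n$.

Let $h$ be the even number in $\{\alpha(n)-4,\alpha(n)-3\}$, so that $h\ge4$. Put
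$$P=h/2,\qquad y_0=8h^3,\qquad\Delta=\lceil d/P\rceil.$$
Since $d\ge\log n\ge P$, we have $\Delta\le4d/h$. Divide the rounds into consecutive *periods* $1,\dots,P$ of at most $\Delta$ rounds each.

*Blocks.* Take the full tree of Section 3 rooted at $(h+1,2^{y_0})$. Since $F_1(x)=2x$, its nodes of height 1 have starts $2^{y_0},2^{y_0+1},\dots$. Identify the one with start $2^y$ with a player named $y$. For $0\le i\le h$, a *block of level $i$* is the set of players under a node of height $i+1$. Blocks are intervals of players. A block of positive level whose first player is $y$ has $2^y$ children, while fewer than $y$ players lie to its left.

There are enough players for this. We have $F_3(2)=2048$ and $F_{i+1}(2)=F_i(F_i(2))\ge2^{F_i(2)}$ for $i\ge2$. Hence $F_h(2)\ge8h^3$ and $F_{h+1}(2)\ge2^{y_0}$. The number of players used is thus at most
$$F_{h+1}(2^{y_0})\le F_{h+2}(2)<n.$$
Unused players get skill 0 and lose to all players of the tree. Games between two unused players go to the lower index. None of these games costs anything.

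*Skills.* Independently for each block $Q$ of positive level, with first player $y$, choose sets of children
$$C_0(Q)\supseteq C_1(Q)\supseteq\dots\supseteq C_P(Q).$$
Here $C_0(Q)$ consists of all children, and for $p\ge1$ the set $C_p(Q)$ is a uniformly random subset of $C_{p-1}(Q)$ of size $y^{3(P-p)}$. Note that $2^y\ge y^{3P}$, because $y/\log y\ge\sqrt y\ge3P$. Let $\mathcal H_p$ consist of the algorithm's coins and the sets $C_0,\dots,C_{p-1}$ of all blocks. For every child $A$ of $Q$,
$$\Pr[A\in C_p(Q)\mid\mathcal H_p]\le y^{-3}.\tag{3}$$

The *exit time* $a(A)$ is the least $p$ with $A\notin C_p(Q)$. It is $\infty$ for the single child in $C_P(Q)$. Define
$$z(A)=2^{\operatorname{level}(A)-a(A)},\qquad Z_v=1+\sum_{A\ni v}z(A),\qquad s_v=1-\frac{\log Z_v}h,$$
where the sum is over the blocks of levels $0,\dots,h-1$ containing $v$, and $2^{-\infty}=0$. Since $1\le Z_v\le2^h$, all skills lie in $[0,1]$. Following the children with infinite exit time down from the root leads to a player of skill 1.

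*Outcomes.* Let $Z^p_v$ be defined like $Z_v$, but using only the blocks with $a(A)<p$. It is determined by $\mathcal H_p$.

Consider a game in period $p$ between players $u<v$ whose smallest common block has level $j$. Blocks of level at least $j$ contribute equally to both players. For each of the two, the omitted blocks of lower level contribute between 0 and $\sum_{i<j}2^{i-p}<2^{j-p}$. Therefore
$$\bigl|(Z_u-Z_v)-(Z^p_u-Z^p_v)\bigr|<2^{j-p}.\tag{4}$$
The adversary's rule is:

> The right player $v$ wins if $Z^p_u-Z^p_v\ge2^{j-p}$. Otherwise the left player $u$ wins.

Under this rule, all pairings and outcomes through the end of period $p$ are determined by $\mathcal H_p$.

If $v$ wins, then $Z_u>Z_v$ by (4), and the game is free. If $u$ wins, then $Z_u<Z_v+2^{j-p+1}$, and $v$ is charged at most
$$\frac1h\log\Bigl(1+\frac{2^{j-p+1}}{Z_v}\Bigr)\le\frac{3\cdot2^{j-p}}{hZ_v}.\tag{5}$$
Call the game *lucky* if $j\ge2$ and the block of level $j-2$ containing $v$ has exit time greater than $p$. Call it *ordinary* otherwise.

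*Ordinary games are cheap.* In an ordinary game, either $j=1$, or the block $A\ni v$ of level $j-2$ has $a(A)\le p$. In the latter case $2^{j-p}=4z(A)2^{a(A)-p}$. In both cases,
$$2^{j-p}\le2^{1-p}+4\sum_{A\ni v:\;a(A)\le p}z(A)\,2^{a(A)-p}.\tag{6}$$
The right side depends only on $v$ and $p$. Summed over all $p\ge1$, it is at most
$$2+8\sum_{A\ni v}z(A)\le8Z_v.$$
Player $v$ has at most $\Delta$ games in each period. By (5), its total charge from ordinary games in all periods is at most $24\Delta/h$.

*Lucky games are rare.* For a game as above with $j\ge2$, let $Q$ be the block of level $j-1$ containing $v$, and let $y$ be the first player of $Q$. Then $u$ lies to the left of $Q$. The game is lucky exactly when the child of $Q$ containing $v$ belongs to $C_p(Q)$.

In one round, fewer than $y$ games are associated with a given $Q$, because each uses a different player to its left. The pairings are determined by $\mathcal H_p$, so by (3) each of these games is lucky with conditional probability at most $y^{-3}$. At most $h$ such blocks begin at any given $y$. The expected number of lucky games in the whole tournament is therefore at most
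$$dh\sum_{y\ge y_0}y^{-2}\le\frac{dh}{y_0-1}\le\frac d{4h^2}\le\frac\Delta{8h}.$$
By Markov's inequality, with probability at least $7/8$ there are at most $\Delta/h$ lucky games.

*The winner is poor.* Under the rule, $w$ is determined by $\mathcal H_P$. By (3), it lies in the root's child of infinite exit time with probability at most $y_0^{-3}$. Otherwise $w$ is unused, or $Z_w\ge2^{h-1-P}=2^{P-1}$. In either case the loss is at least $(P-1)/(2P)\ge1/4$.

*The budget.* Let the adversary follow the rule, but switch permanently to correct outcomes in the first round that would bring the number of lucky games above $\Delta/h$. Each game costs at most 1, so she has local budget
$$b=25\Delta/h\le100d/h^2.$$
With probability at least $7/8-y_0^{-3}$, she never switches and the loss is at least $1/4$. The expected loss is thus at least $1/5$, and $\lambda(B)\ge d/(5b)\ge h^2/500$. ∎

The impossibility of a constant ratio does not depend on our choice to charge only the loser.

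**Corollary 2.** *Suppose that the cost of each game counts against the budgets of both its players. Then the optimal ratio of randomized algorithms is $\Omega(\alpha(n))$ and $O(\alpha(n)^2)$.*

**Proof:** This adversary is weaker, so Theorem 1 still applies. In the proof of Theorem 4, the right side of (6) is at most $4Z_v$, so by (5) each ordinary game costs at most $12/h$. All games of any one player, won or lost, then cost at most $12d/h+\Delta/h\le13d/h$. The expected loss is still at least $1/5$, giving a ratio of at least $h/65$. The argument for small depth is unchanged. ∎

## 6 Conclusion

A randomized tournament of logarithmic depth can withstand an adversary who has a separate budget against each player. The price of this $n$-fold increase in her resources is that the optimal regret ratio rises from a constant to $\Theta(\alpha(n)^2)$.

Two neighboring questions remain open. For deterministic tournaments, the optimal ratio lies between $\Omega(\log n)$ and $O(\log^2n)$. When both players of a game are charged, the optimal randomized ratio lies between $\Omega(\alpha(n))$ and $O(\alpha(n)^2)$.
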